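# Convergence of the Modified 1/5-Success Rule Without an Improvement Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greenwood and Zhu modified the 1/5-success rule so that the step size doubles when successes are very rare. Their proof of global convergence accepts an offspring only if it improves on its parent by more than a fixed threshold. We determine what happens to their (1+1)-ES when every improvement is accepted. Suppose the initial sublevel set stays away from the boundary of the search space. Then the algorithm converges to the global minimum with probability one on every real-analytic function, and on every smooth function without flat points, however degenerate its critical points are. On these functions its expected hitting time has the order of pure random search. With the adaptation interval of 50 trials used by Greenwood and Zhu, however, it can fail on an infinitely differentiable function. For that interval the dividing line is exact: convergence holds throughout a Denjoy–Carleman class if and only if the class is quasianalytic.

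**Keywords**

Convergence, evolution strategies, self-adaptation, 1/5-success rule, quasianalytic functions

## 1 Introduction

An evolution strategy (ES) that adapts its step size can shrink that step size so quickly that it never leaves a local minimum. Rudolph (1999, 2001) proved that this happens under the 1/5-success rule. Greenwood and Zhu (2001) responded with a rule that doubles the step size whenever the success rate falls below 1/20. They proved convergence with probability one for a very wide class of measurable functions.

Their proof uses a second device. An offspring replaces its parent only if it is better by more than an error bound $\varepsilon>0$, and they point out that the argument needs this. With such a threshold a run has finitely many successes, so the step size eventually doubles up to its maximum. An ordinary ES has no threshold. It can have infinitely many successes while its step size tends to zero. Is the doubling alone enough to make the objective values converge to the global minimum?

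In this paper we show that the answer depends on whether the objective function has flat points, that is, points where all its derivatives vanish. Theorem 1 says that, almost surely, a run which fails has no cluster point in the interior of the search space at which the function is smooth and not flat. The main step is to prove that the rule drives the step size upward on *every* nonconstant polynomial. Theorem 2 gives the order of the expected hitting time when flat points and the boundary are excluded. Theorem 3 constructs smooth functions on which the rule fails, under a condition that holds for the parameters of Greenwood and Zhu. Together these results identify quasianalyticity as the exact requirement for convergence. Section 2 describes the algorithm and earlier work.

## 2 Background

We minimize a function $f$ over a set $E\subset R^N$, and put $f=+\infty$ outside $E$. The algorithm is given in Figure 1. Its parameters are an integer $n\ge1$, positive multipliers $g(0),\dots,g(n)$, and an upper bound $D$ on the step size.

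1. Choose a parent $x\in E$ and a step size $\sigma\in(0,D]$.

2. Perform $n$ trials. In each, draw a new standard normal vector $Z$ and form the offspring $y=x+\sigma Z$. If $f(y)<f(x)$, the trial is a success and $y$ replaces $x$.

3. If there were $k$ successes, replace $\sigma$ by $\min(g(k)\sigma,D)$. Return to step 2.

Figure 1: The (1+1)-ES with a success rule and no improvement threshold.

We call one pass through steps 2 and 3 a *window*. Window $t$ starts in the state $(x_t,\sigma_t)$, for $t=0,1,\dots$. The rule of Greenwood and Zhu has $n\ge5$, $c=0.85$ and

$$
g(k)=\begin{cases}1/c & \text{if } k/n>1/5\\ 1 & \text{if } k/n=1/5\\ c & \text{if } 1/20\le k/n<1/5\\ 2 & \text{if } k/n<1/20.\end{cases}\tag{1}
$$

They take $D$ to be the diameter of $E$. Any $D>0$ will do here.

The known guarantees for success rules without a threshold mostly concern stationarity or functions of a special shape. For the classical rule, Glasmachers (2020) proved the existence of a critical cluster point and gave examples of premature convergence. He later showed that quadratic saddle points are overcome (Glasmachers, 2021). He (2026) proved that the gradient vanishes along a subsequence on functions with Lipschitz gradient that are bounded below, and obtained the global minimum under the Polyak–Łojasiewicz condition. Diouane et al. (2015) obtain stationarity by adding a sufficient decrease test. On the negative side, Huang and Zhang (2026) prove non-convergence of probabilistic direct search when descent directions are too rare.

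If the step size is bounded below, global convergence follows from the standard argument for random search (Solis and Wets, 1981). The algorithm in Figure 1 has no such bound and no restarts. We know of no earlier proof that a rule of this kind, with ordinary selection and a multiplier below one, finds the global minimum of general multimodal analytic functions.

The difficulty can be seen in Eq. (1). The step size tends to grow when the success probability is near 1/2 and when it is near 0, but it can shrink in between. Near a degenerate critical point the set of improving points may look like a narrow cone over many scales, and the success probability may then lie in the dangerous range.

## 3 The Modified Rule Under Ordinary Selection

We keep the assumptions of Greenwood and Zhu on the problem, stated for Borel sets:

($i$) $E$ is a bounded Borel set;

($ii$) $f$ is a real-valued Borel function on $E$;

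($iii$) $f$ attains its minimum $f^*$ on $E$;

($iv$) for every $a>0$, the set $A_a=\{x\in E: f(x)\le f^*+a\}$ has Lebesgue measure $m(A_a)>0$.

Let $X_p$ be a binomial variable with parameters $n$ and $p$. We use three conditions on the rule:

(G1) $g(0)>1$;

(G2) $\mathbb E\log g(X_{1/2})>0$;

(G3) $\mathbb E\,g(X_p)<1$ for some $p\in(0,1/2)$.

A point $y$ is of *finite type* if it is interior to $E$ and, for some $d\ge1$, the function $f$ is $C^d$ near $y$ and has a nonzero partial derivative of order $d$ at $y$. We make three remarks on these definitions.

1. Condition (G1) is the modification of Greenwood and Zhu. Condition (G2) says that the step size grows on linear functions. Section 4 shows that rule (1) satisfies both for every $n\ge5$, and satisfies (G3) for $n=50$.

2. The points of finite type form an open set. It contains the whole interior of $E$ if that interior is connected and $f$ is real-analytic and nonconstant on it. Critical points may be degenerate and need not be isolated.

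3. Unconstrained minimization of a coercive function is included. One takes for $E$ a ball whose interior contains the initial sublevel set.

Put $\Gamma=\max_k|\log g(k)|$. Let $\mathcal F_t$ be generated by the initial state and the normal vectors of the first $t$ windows. All stopping times refer to this filtration. We often use Lévy's zero-one law in the following form: almost surely, if $\text{Prob}\{A\mid\mathcal F_t\}$ does not tend to zero, then the event $A$ occurs.

### 3.1 Functions of Finite Type

**Theorem 1** *Assume ($i$)–($iv$), (G1) and (G2). From any initial state, with probability one, either $f(x_t)\to f^*$ or no cluster point of $(x_t)$ is of finite type.*

The proof reduces the problem to polynomials. A *free run* on a function $h:R^N\to R\cup\{+\infty\}$ is a run with $D=\infty$. The free run from $(x,\sigma)$ is the image under $z\mapsto x+\sigma z$ of the free run from $(0,1)$ on

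$$
h_{x,\sigma}(z)=h(x+\sigma z)-h(x).
$$

Multiplying the objective by a positive constant changes nothing. We write $\mathbb E^h$ for expectation in the free run on $h$ from $(0,1)$.

Let $\|Q\|$ be the sum of the absolute values of the coefficients of a polynomial $Q$. Let $\mathcal S_d$ be the compact set of polynomials of degree at most $d$ with $Q(0)=0$ and $\|Q\|=1$. We call $Q$ *expanding* if

$$
\mathbb E^Q\log\sigma_T>0\quad\text{for some bounded stopping time } T\ge1.
$$

Drift over a state-dependent number of steps is a classical tool (Meyn and Tweedie, 1994). The work lies in showing that every nonconstant polynomial is expanding.

**Lemma 1** *Let $Q$ be a nonconstant polynomial, $L\ge1$ and $\epsilon>0$. There are $\rho,\eta>0$ with the following property. If $|h-Q|\le\eta$ on the ball $B(0,\rho)$, then the free runs on $h$ and $Q$ from $(0,1)$, driven by the same normal vectors, agree for $L$ windows with probability at least $1-\epsilon$.*

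*Proof.* Level sets of $Q$ have measure zero, so almost surely the run on $Q$ has no ties. Choose $\rho$ and $\eta$ so that, with probability at least $1-\epsilon$, its first $nL$ offspring lie in $B(0,\rho)$ and each differs in value from its parent by more than $2\eta$. On this event $h$ and $Q$ give the same outcome in every comparison. □

**Lemma 2** *Assume (G1). Given $d\ge1$ and $K>1$, there are $\ell\ge1$ and $\beta>0$ such that every free run on a nonconstant polynomial of degree at most $d$ satisfies $\text{Prob}\{\sigma_\ell\ge K\sigma_0\}\ge\beta$.*

*Proof.* It suffices to consider $Q\in\mathcal S_d$ and the initial state $(0,1)$. Choose $\ell$ with $e^{-\Gamma}g(0)^{\ell-1}\ge K$. The value $Q(x_1)$ is at most that of the first offspring, so $Q(x_1)<\sup Q$ almost surely. Hence there is a positive probability that the next $\ell-1$ windows contain no success, and then $\sigma_\ell\ge K$. By Lemma 1, $\text{Prob}\{\sigma_\ell\ge K\}$ is continuous in $Q$. It therefore has a positive minimum on $\mathcal S_d$. □

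**Lemma 3** *Suppose every member of $\mathcal S_d$ is expanding. There are $L,\rho,\eta,b>0$ with the following property. If $|h-Q|\le\eta$ on $B(0,\rho)$ for some $Q\in\mathcal S_d$, then $\mathbb E^h\log\sigma_T\ge b$ for a stopping time $T$ with $1\le T\le L$.*

*Proof.* For each $Q\in\mathcal S_d$ choose a stopping time $1\le T_Q\le L_Q$ with $\mathbb E^Q\log\sigma_{T_Q}=2b_Q>0$. On any objective, $|\log\sigma_{T_Q}|\le L_Q\Gamma$. Lemma 1 therefore gives $\rho_Q$ and $\eta_Q$ such that $\mathbb E^h\log\sigma_{T_Q}\ge b_Q$ whenever $|h-Q|\le2\eta_Q$ on $B(0,\rho_Q)$.

Finitely many of the open sets $\{Q':\sup_{B(0,\rho_Q)}|Q'-Q|<\eta_Q\}$ cover $\mathcal S_d$. Among these, take the largest $L_Q$ and $\rho_Q$ and the smallest $\eta_Q$ and $b_Q$. □

Suppose Lemma 3 applies to a positive multiple of $h_{x,\sigma}$. We then call the $T$ windows that follow the state $(x,\sigma)$ a *block*. Using the first applicable member of the finite cover makes the choice of $T$ measurable in the state. If $\sigma'$ is the step size at the end of a block, then

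$$
\mathbb E\log(\sigma'/\sigma)\ge b,\qquad \mathbb E(\sigma'/\sigma)\ge e^b,\qquad \mathbb E(\sigma'/\sigma)^{-\theta}\le\lambda, \tag{2}
$$

for constants $\theta>0$ and $\lambda<1$. The second inequality is Jensen's. The third holds for small $\theta$ because $|\log(\sigma'/\sigma)|\le L\Gamma$ and $e^{-u}\le1-u+u^2$ for $|u|\le1$.

The next lemma is algebraic. Its first part is an elementary case of the fact that orbits of unipotent groups are closed (Rosenlicht, 1961). Let $Q$ have degree $d\ge2$ and leading homogeneous part $P$, and write

$$
Q(x+z)-Q(x)=P(z)+R_x(z).
$$

Thus $R_x$ has degree at most $d-1$ and $R_x(0)=0$.

**Lemma 4** *At least one of the following holds.*

*(I) $\|R_x\|$ is bounded away from zero on some nonempty set $S=\{x:Q(x)<u\}$.*

*(II) $P\ge0$, and there is a point $x^\circ$ with $Q(x^\circ+z)=Q(x^\circ)+P(z)$ for all $z$.*

*Proof.* If $\inf_x\|R_x\|>0$, then (I) holds. Suppose instead that $R_{x_k}\to0$ along some sequence.

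Let $V$ be the space of vectors $v$ for which the directional derivative $\partial_vP$ is identically zero. Then $P(z+v)=P(z)$ for $v\in V$, and the linear map $y\mapsto\partial_yP$ is injective on $V^\perp$. Write $x_k=y_k+v_k$ with $y_k\in V^\perp$ and $v_k\in V$. The part of degree $d-1$ in $R_{x_k}$ is a fixed polynomial plus $\partial_{y_k}P$. Hence $y_k$ converges to some $x^\circ$.

The polynomials $Q(x_k+\cdot)-Q(x_k)$ converge to $P$. Translating their arguments by $x^\circ-y_k\to0$ shows that $R_{x^\circ+v_k}\to0$ as well. Since $P$ is invariant under $V$,

$$
R_{x^\circ+v_k}(z)=R_{x^\circ}(v_k+z)-R_{x^\circ}(v_k).
$$

If $R_{x^\circ}$ were nonzero, all these polynomials would have the same nonzero leading homogeneous part, and could not tend to zero. Thus $R_{x^\circ}=0$.

If $P\ge0$, we have (II). Otherwise $S=\{Q<Q(x^\circ)-1\}$ is nonempty. A point of $S$ has the form $x=x^\circ+y+v$, with $y\in V^\perp$, $v\in V$ and $P(y)<-1$. So $|y|$ is bounded away from zero, and so is $\|R_x\|\ge\|\partial_yP\|$. This is (I). □

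**Lemma 5** *Under (G1) and (G2), every nonconstant polynomial is expanding.*

*Proof.* We use induction on the degree $d$. On a linear function each trial succeeds with conditional probability 1/2, so $T=1$ works by (G2). Now let $Q$ have degree $d\ge2$, and consider the two cases of Lemma 4.

*Case (II).* An offspring $y$ improves on the parent $0$ only if $|P(y-x^\circ)|<P(-x^\circ)$. Choose a unit vector $e$ with $P(e)>0$. On any line parallel to $e$, the function $P(y-x^\circ)$ is a polynomial of degree $d$ with leading coefficient $P(e)$. Factoring it over the complex numbers shows that the improving points on that line form a set of length at most $2d\,(P(-x^\circ)/P(e))^{1/d}$.

The success probability $q(\sigma)$ in the state $(0,\sigma)$ is therefore $O(1/\sigma)$. It is also less than one, because $Q$ is unbounded above. By (G1), the probability that no trial ever succeeds is

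$$
\beta=\prod_{t\ge0}\bigl(1-q(g(0)^t)\bigr)^n>0.
$$

Let $T$ be the end of the first window containing a success, or $\ell$ if that is earlier. We always have $\log\sigma_T\ge-\Gamma$. Hence $\mathbb E^Q\log\sigma_T\ge\beta\ell\log g(0)-\Gamma$, which is positive for large $\ell$.

*Case (I).* For $\sigma\le1$ we have

$$
Q_{x,\sigma}(z)=\sigma^dP(z)+R_x(\sigma z),\qquad \|R_x(\sigma\,\cdot)\|\ge\sigma^{d-1}\|R_x\|.
$$

After division by $\|R_x(\sigma\,\cdot)\|$, the function $Q_{x,\sigma}$ thus differs from a member of $\mathcal S_{d-1}$ by $O(\sigma)$ on any fixed ball, uniformly for $x\in S$. By the induction hypothesis and Lemma 3, there is $\sigma^*>0$ such that a block can be started from every state with $x\in S$ and $\sigma\le\sigma^*$.

The event $G=\{x_1\in S\}$ has positive probability, since it occurs whenever the first offspring lies in the open set $S$. On $G$ the parent stays in $S$ forever. Put $t_0=1$. On $G$, let $t_{k+1}$ be the end of the block started at $t_k$ if $\sigma_{t_k}\le\sigma^*$, and let $t_{k+1}=t_k+1$ otherwise. Off $G$, put $t_k=1$ for all $k$. Each $t_k$ is a bounded stopping time.

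By Eq. (2), the variables $Y_k=\sigma_{t_k}^{-\theta}\mathbf 1_G$ satisfy

$$
\mathbb E[Y_{k+1}\mid\mathcal F_{t_k}]\le\lambda Y_k+(e^\Gamma/\sigma^*)^\theta.
$$

Hence $C=\sup_k\mathbb EY_k$ is finite. Fatou's lemma gives $\limsup\sigma_t>0$ almost surely on $G$. Lemma 2 and Lévy's law then give $\sup_t\sigma_t=\infty$ almost surely on $G$.

For $K>1$, let $\tau$ be the first $t\ge1$ with $\sigma_t\ge K$, and put $T=\min(\tau,t_k)$. On $G\cap\{\tau>t_k\}$ we have $\log\sigma_T\ge-Y_k/\theta$. Off $G$ we have $\log\sigma_T\ge-\Gamma$. Therefore

$$
\mathbb E^Q\log\sigma_T\ \ge\ \text{Prob}\{G,\ \tau\le t_k\}\log K-C/\theta-\Gamma .
$$

The probability on the right tends to $\text{Prob}\{G\}$ as $k\to\infty$, and $C$ does not depend on $K$. Choosing first $K$ and then $k$ large makes the right side positive. □

We now return to $f$ and to the algorithm with upper bound $D$.

**Lemma 6** *Assume (G1) and (G2), and let $H$ be a compact set of points of finite type. There are $\sigma^*\in(0,D]$ and $C$ with the following property. If $x_0\in H$ and $\sigma_0<\delta\le\sigma^*$, there is a stopping time $\tau$ at which $\sigma_\tau\ge\delta$ or $x_\tau\notin H$, and*

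$$
\mathbb E\tau\le C\bigl(1+\log(\delta/\sigma_0)\bigr),\qquad \mathbb E|x_\tau-x_0|\le C\delta .
$$

*Proof.* Cover $H$ by finitely many closed balls, each with a neighborhood in $E$ on which, for some $d$, the function $f$ is $C^d$ and a derivative of order $d$ does not vanish. By Lemma 5, we may apply Lemma 3 with the largest of these orders.

For $x$ in one of the balls, let $Q$ be the Taylor polynomial of $f_{x,\sigma}$ at $0$ of the corresponding order $d$. Then $\|Q\|$ is at least a positive constant times $\sigma^d$, while $f_{x,\sigma}-Q=o(\sigma^d)$ on $B(0,\rho)$, uniformly in $x$. So Lemma 3 applies to $f_{x,\sigma}/\|Q\|$ for all $x\in H$ and all $\sigma$ up to some $\sigma^*$. We also require $\sigma^*e^{L\Gamma}\le D$, so that the upper bound plays no part during a block.

Run consecutive blocks, with endpoints $0=t_0<t_1<\cdots$. Let $\nu$ be the first $k$ with $\sigma_{t_k}\ge\delta$ or $x_{t_k}\notin H$, and put $\tau=t_\nu\le L\nu$. Up to this time the step size is at most $\delta e^{L\Gamma}$. Sum the first two inequalities in Eq. (2) over the first $\min(\nu,k)$ blocks, and let $k\to\infty$. This gives

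$$
b\,\mathbb E\nu\le\log(\delta/\sigma_0)+L\Gamma,\qquad (e^b-1)\,\mathbb E\sum_{k<\nu}\sigma_{t_k}\le\delta e^{L\Gamma}.
$$

A block started with step size $\sigma$ moves the parent by an expected distance of at most $nLe^{L\Gamma}\sqrt N\,\sigma$. Both claims follow. □

*Proof of Theorem 1.* If $x\in E$ and $\delta\le\sigma\le D$, the density of an offspring is bounded below on $E$ by a constant $c_\delta>0$. Thus

$$
\text{Prob}\{x+\sigma Z\in A\}\ge c_\delta\,m(A)\quad\text{for every Borel set }A\subset E. \tag{3}
$$

Let $y$ be of finite type. Apply Lemma 6 to a closed ball $H$ of points of finite type, with center $y$ and radius $r$. Choose $\delta\le\sigma^*$ with $C\delta\le r/4$. By Markov's inequality, a run from any state with $x\in B(y,r/2)$ attains a step size of at least $\delta$ with probability at least 1/2. By Eq. (3), it then enters $A_a$ with overall probability at least $c_\delta m(A_a)/2$, and elitism keeps it there.

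By Lévy's law, almost every run that visits $B(y,r/2)$ infinitely often enters $A_{1/k}$ for every $k$. Countably many such balls cover the points of finite type. □

Note that the proof never estimates the success probability near a saddle point. In Case (I) it is enough that the step size can become arbitrarily large while its expected losses stay bounded. The doubling is indispensable in Case (II), which includes the sphere function. There the classical rule shrinks the step size geometrically.

### 3.2 The Rate of Convergence

Greenwood and Zhu note that their theorem gives no rate. For functions of finite type we can find its order. Let $T_a$ be the first $t$ with $x_t\in A_a$, and put $\gamma=\min(1,g(1))$.

**Theorem 2** *Assume ($i$)–($iv$), (G1) and (G2). Suppose every point in the closure of $\{x\in E:f(x)\le f(x_0)\}$ is of finite type. Then $f(x_t)\to f^*$ with probability one, and the following hold.*

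1. *$\mathbb ET_a\le C\bigl(\log(D/\sigma_0)+1/m(A_a)\bigr)$, with $C$ independent of $a$ and $\sigma_0$.*
2. *With probability one, $\sigma_t\ge\gamma D$ for all large $t$.*
3. *If $f(x_0)>f^*$, there is $c_0>0$ such that $\mathbb ET_a\ge c_0/m(A_a)$ for all small $a$.*

*Proof.* The run never leaves the closure $H$ named in the theorem, so convergence follows from Theorem 1. Apply Lemma 6 to $H$ with $\delta=\sigma^*$, and call window $t$ *large* if $\sigma_t\ge\delta$.

The first large window occurs after an expected time $O(1+\log(D/\sigma_0))$. A large window ends with a step size of at least $\delta e^{-\Gamma}$, so the conditional expected time to the next one is bounded by a constant. By Eq. (3), each large window ends in $A_a$ with conditional probability at least $c_\delta m(A_a)$. Since $m(A_a)\le m(E)$, part 1 follows.

For part 2 we measure progress by volume, as in Glasmachers (2020). Put $\mu(y)=m(\{f<f(y)\})$ and $\mu_t=\mu(x_t)$. For $0\le s<m(E)$, the set $\{y\in E:\mu(y)\le s\}$ has measure at least $s$. Taking $s=\mu_t/2$ in Eq. (3) shows that, in a large window,

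$$
\mathbb E[\mu_t-\mu_{t+1}\mid\mathcal F_t]\ge c_\delta\mu_t^2/4 .
$$

The sequence $\mu_t$ is nonincreasing, so $\mathbb E\sum_t\mu_t^2\,\mathbf 1\{\sigma_t\ge\delta\}<\infty$.

Choose $\ell\ge1$ with $g(0)^\ell\gamma\delta\ge D$. If window $t$ is large, every trial in windows $t,\dots,t+2\ell$ has conditional success probability $O(\mu_t)$. These windows thus contain two or more successes with conditional probability $O(\mu_t^2)$. By the Borel–Cantelli lemma, this happens for only finitely many large windows $t$.

For every later large window $t$, the step size stays at least $\gamma\sigma_t$ throughout these $2\ell+1$ windows. Some $\ell$ consecutive ones contain no success, and at their end the step size equals $D$. Repeating the argument from that time proves part 2.

For part 3, note that level sets of $f$ in $H$ have measure zero. Indeed, near a point of finite type some directional derivative $\partial_e^df$ does not vanish. By Rolle's theorem, a level set then meets each short segment parallel to $e$ in at most $d$ points. Hence $f(x_t)>f^*$ almost surely for each $t$.

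Choose $t_0$ so that, with probability at least 3/4, we have $\sigma_t\ge\gamma D$ for all $t\ge t_0$. For small $a$, $\text{Prob}\{x_{t_0}\in A_a\}\le1/4$. A window with $\sigma_t\ge\gamma D$ produces an offspring in $A_a$ with conditional probability at most $C'm(A_a)$, for a constant $C'$. A union bound over the $u=\lfloor1/(4C'm(A_a))\rfloor$ windows starting at $t_0$ gives $\text{Prob}\{T_a>u\}\ge1/4$. □

For rule (1) with $n>20$ we have $\gamma=1$. The adaptation then switches itself off: after a finite random time the step size equals $D$ forever.

### 3.3 Functions with Flat Points

We now show that flat points cannot be allowed in general. In this subsection $E=[-1,1]^N$.

Let $M=(M_k)$ be a positive sequence with $M_0=1$ and $M_k^2\le M_{k-1}M_{k+1}$. The Denjoy–Carleman class $C\{M\}$ consists of the smooth functions on $E$ for which there is a constant $A$ with

$$
|\partial^\alpha f|\le A^{|\alpha|+1}M_{|\alpha|}\quad\text{on }E,\text{ for all }\alpha.
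$$

The class is *quasianalytic* if $\sum_kM_{k-1}/M_k=\infty$. The choice $M_k=k!$ gives the real-analytic functions. The choice $M_k=(k!)^s$ with $s>1$ gives the Gevrey classes, which are not quasianalytic.

We use two classical facts (Hörmander, 1990, Section 1.3).

- In a quasianalytic class, a function on an interval that vanishes together with all its derivatives at one point is identically zero. This is the Denjoy–Carleman theorem.

- If $\sum_kM_{k-1}/M_k<\infty$, then for every $r>0$ there is a smooth $\chi\ge0$, supported in $[-r,r]$, with $\int\chi=1$ and $\sup_k\|\chi^{(k)}\|_\infty/M_k<\infty$. This follows from Hörmander's Theorem 1.3.5 with $a_0=\eta$ and $a_k=\min(\eta,2M_{k-1}/M_k)$, for small $\eta$.

**Theorem 3** *Assume (G1) and (G3). Let $N\ge1$, $D>0$ and $\epsilon>0$, and suppose $C\{M\}$ is not quasianalytic. There are a function $f\in C\{M\}$, a box $U\subset E$ of positive volume with $\sup_Uf<\min_{\partial E}f$, and a step size $\sigma_0\in(0,D]$ with the following property. If $x_0$ is uniform in $U$, then with probability at least $1-\epsilon$,*

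$$
\sigma_t\to0\qquad\text{and}\qquad f(x_t)\ge f^*+1\ \text{ for all }t.
$$

*Proof.* We first trap the algorithm on a step function and then smooth that function without changing the run.

*Step 1: the step function.* Take $p$ from (G3). Divide $(0,1]$ into the cells $I_j=(1/(j+1),1/j]$. Let $J_j$ be the left subinterval of $I_j$ of length $2p\,m(I_j)$. Define

$$
F(u)=\begin{cases}0&\text{if }u\le0\\ 1/j&\text{if }u\in J_j\\ 2/j&\text{if }u\in I_j\setminus J_j\\ 2&\text{if }u>1.\end{cases}
$$

Consider the free run on the function $x\mapsto F(x^1)$, where $x^1$ is the first coordinate. Start it with $\sigma_0=j_0^{-2}$ and with $x_0$ uniform in $U=J_{j_0}\times[-1/8,1/8]^{N-1}$. The integer $j_0$ will be large.

By (G3) and continuity, there is $\theta\in(1,2]$ with $\mathbb E\,g(X_p)^\theta<1$. Choose $\kappa\in(0,1/4)$ and $\delta\in(0,1)$ small and $K$ large so that, with $\omega=2/K+24\delta$,

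$$
\lambda=(1-2\kappa)^{-\theta}\sum_{k=0}^n\binom nk(p+\omega)^k(1-p+\omega)^{n-k}g(k)^\theta<1. \tag{4}
$$

From now on $j_0\ge\max(5,1/\kappa)$, and constants do not depend on $j_0$.

When $x_t^1\in J_j$, put $j_t=j$ and $\xi_t=j_t\sigma_t$. Let $W_t$ be the sum of $|Z^1|$ over the trials of window $t$. Call the window *regular* if $\xi_t\le\delta$ and $\xi_tW_t\le\kappa$.

In a regular window with $j_t=j\ge j_0$, the first coordinate of every offspring lies between $(1-2\kappa)/j$ and $(1+\kappa)/j$. It therefore lies in a cell $I_i$ with $i\le j/(1-2\kappa)<2j$. An offspring in $I_i\setminus J_i$ has value $2/i>1/j$ and is rejected. So every success moves the parent to some $J_i$ of strictly larger index, and

$$
j_t\le j_{t+1}\le j_t/(1-2\kappa). \tag{5}
$$

Let $\tau$ be the first window that is not regular. Then $j_t$ and $\xi_t$ are defined for all $t\le\tau$.

*Step 2: the success probability.* Suppose $j\sigma\le\delta$ and $j^2\sigma\ge K$, and let the parent have first coordinate $u\in J_i$ with $j\le i<2j$. We claim that the success probability differs from $p$ by at most $\omega$.

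Let $\Pi$ be the law of $u+\sigma Z^1$. The improving set consists of $\bigcup_{k>i}J_k$ and a subset of $(-\infty,1/(2i+1)]$. This half-line is at distance at least $1/(6i)$ from $u$. By Markov's inequality its $\Pi$-measure is at most $12\delta$.

The density of $\Pi$ is increasing to the left of $u$ and is at most $1/\sigma$. The cells $I_k$ with $k\ge i$ have length at most $1/j^2$. Summing the oscillation of the density over the cells gives

$$
\Bigl|\Pi\Bigl(\bigcup_{k>i}J_k\Bigr)-2p\,\Pi\Bigl(\bigcup_{k>i}I_k\Bigr)\Bigr|\le\frac1{j^2\sigma}\le\frac1K .
$$

Finally, $\Pi(\bigcup_{k>i}I_k)$ differs from 1/2 by at most $\Pi(I_i)+\Pi((-\infty,0])\le1/K+12\delta$. Adding these errors proves the claim.

*Step 3: the trap.* Apply the claim to the successive trials of a window. If $j_t^2\sigma_t\ge K$, the conditional probability that window $t$ is regular and has a given pattern with $k$ successes is at most $(p+\omega)^k(1-p+\omega)^{n-k}$. If $j_t^2\sigma_t<K$, we use only that $\xi_{t+1}\le2e^\Gamma\xi_t$ after a regular window. By Eqs. (4) and (5), on $\{t\le\tau\}$,

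$$
\mathbb E\bigl[\xi_{t+1}^\theta\mathbf 1\{t<\tau\}\mid\mathcal F_t\bigr]\le\lambda\xi_t^\theta+(2e^\Gamma)^\theta\xi_t^\theta\,\mathbf 1\{j_t^2\sigma_t<K\}. \tag{6}
$$

The sum of the last terms has a deterministic bound. The times $t\le\tau$ with $j_t=j$ are consecutive. No success occurs between them, so $\xi_t$ grows by the factor $g(0)$ from each to the next. Those with $j^2\sigma_t<K$ have $\xi_t<K/j$. Their values of $\xi_t^\theta$ therefore sum to at most $(K/j)^\theta/(1-g(0)^{-\theta})$.

Sum Eq. (6) up to a finite time, move the term containing $\lambda$ to the left, and let that time tend to infinity. We obtain

$$
\Lambda:=\mathbb E\sum_{t\le\tau}\xi_t^\theta\le\frac1{1-\lambda}\Bigl(j_0^{-\theta}+C\sum_{j\ge j_0}j^{-\theta}\Bigr).
$$

Since $\theta>1$, we have $\Lambda\to0$ as $j_0\to\infty$. By Markov's inequality, window $t$ fails to be regular with conditional probability at most $(\delta^{-\theta}+\kappa^{-\theta}\mathbb EW_0^\theta)\xi_t^\theta$. Hence $\text{Prob}\{\tau<\infty\}=O(\Lambda)$.

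Almost surely on $\{\tau=\infty\}$, the series $\sum\xi_t^\theta$ converges, so $\sigma_t\to0$. Also $j_t\to\infty$, since otherwise the successes would cease and $\sigma_t$ would diverge. The first coordinates of the offspring thus lie in $(0,1/4]$ and tend to zero. Moreover $\sigma_t\le\delta/j_0$ for all $t$.

The other coordinates affect neither the successes nor the step sizes. Condition on all first coordinates. On $\{\tau=\infty\}$, each other coordinate of the parent moves by independent centered normal increments, of total variance at most $n\sum\sigma_t^2\le n\sum\xi_t^\theta$. Apply Kolmogorov's inequality to the parent and Chebyshev's inequality to the single mutations, each at level 1/16. The probability that $\tau=\infty$ and some offspring leaves $[-1/4,1/4]^N$ is then $O(\Lambda)$.

Fix $j_0$ so large that $1/j_0\le D$ and the event

$$
\Omega=\{\tau=\infty\text{ and all offspring lie in }[-1/4,1/4]^N\}
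$$

has probability at least $1-\epsilon/2$.

*Step 4: smoothing.* Let $z_1>z_2>\cdots$ be the endpoints of the intervals $I_j$ and $J_j$. Almost surely on $\Omega$, the first coordinates of $x_0$ and of the offspring avoid every $z_k$ and tend to zero. They therefore stay at a positive distance from each $z_k$. Choose $r_k\in(0,z_k)$ so small that, with probability at least $1-\epsilon2^{-k-1}$, either $\Omega$ fails or this distance exceeds $r_k$. Then, with probability at least $1-\epsilon$, the event $\Omega$ occurs and no first coordinate falls in any *layer* $[z_k-r_k,z_k+r_k]$.

For each $j\ge1$, the set $\{F\ge2/j\}$ is a finite union of intervals whose finite endpoints are among the $z_k$. Convolve its indicator with a function $\chi$ as above, taking $r$ smaller than the $r_k$ of these endpoints. The result $\psi_j$ takes values in $[0,1]$ and equals the indicator outside the layers. It satisfies $|\psi_j^{(k)}|\le C_jM_k$ for all $k$, with some $C_j\ge1$. Put

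$$
\psi=\sum_{j\ge1}2^{-j}C_j^{-1}\psi_j .
$$

Then $|\psi^{(k)}|\le M_k$, $0\le\psi\le1$, and $\psi=0$ on $(-\infty,0]$. Every positive value of $F$ has the form $2/j$. So outside the layers, $\psi$ is a strictly increasing function of $F$.

By smoothing another step function, choose $w$ with $|w^{(k)}|\le CM_k$, such that $w=0$ on $[-1/4,1/4]$, $\min w=w(-1/2)=-1$, and $w(\pm1)=N+1$. Define

$$
f(x)=\psi(x^1)+\sum_{i=1}^Nw(x^i).
$$

Then $f\in C\{M\}$, $f^*=-N$, and $f\ge2$ on $\partial E$. On $[-1/4,1/4]^N$ we have $f(x)=\psi(x^1)\in[0,1]$. On the event of probability at least $1-\epsilon$ found above, the run on $f$ makes the same comparisons as the free run on $F$, and its step size never exceeds $D$. The two runs therefore coincide, which proves the theorem. □

**Corollary** *Assume (G1)–(G3), and fix $N$, $D$ and $M$. The following are equivalent.*

1. *For every $f\in C\{M\}$, every $x_0$ with $f(x_0)<\min_{\partial E}f$ and every $\sigma_0\in(0,D]$, we have $f(x_t)\to f^*$ with probability one.*
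2. *The class $C\{M\}$ is quasianalytic.*

*Proof.* If the class is not quasianalytic, Theorem 3 with $\epsilon=1/2$ shows that the first statement fails for some $x_0\in U$.

Suppose the class is quasianalytic. Conditions ($i$)–($iv$) hold by continuity, and the initial sublevel set is a compact subset of the interior of $E$. If all derivatives of positive order vanished at one of its points, the Denjoy–Carleman theorem, applied along segments from that point, would make $f$ constant. This contradicts $f(x_0)<\min_{\partial E}f$. So Theorem 2 applies. □

The trap is not an ordinary local minimum, from which the doubling would free the algorithm by Theorem 1. Improving points are available throughout the trapped run. Whenever the step size is large compared with the cells, they occur at just the frequency that makes the rule contract.

## 4 Numerical Values for the Modified Rule

We now check the conditions for rule (1). Condition (G1) holds because $g(0)=2$. For every $k$, one of $k$ and $n-k$ exceeds $n/5$, so $g(k)g(n-k)\ge1$. The inequality is strict for $k=0$. Since $X_{1/2}$ and $n-X_{1/2}$ have the same law, (G2) follows.

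For (G3), take $p=1/8$. The experiments of Greenwood and Zhu use $n=50$, for which the binomial probabilities are as follows.

| Successes $k$ | $g(k)$ | Probability |
|---|---|---|
| 0 to 2 | 2 | 0.042 |
| 3 to 9 | 0.85 | 0.870 |
| 10 or more | at most $1/0.85$ | 0.088 |

Hence

$$
\mathbb E\,g(X_{1/8})<0.85+1.15\times0.05+0.33\times0.10<0.95 .
$$

By the law of large numbers, $\mathbb E\,g(X_{1/8})\to0.85$ as $n\to\infty$, so (G3) also holds for all large $n$. Some restriction on $n$ is necessary in Theorem 3, because for $n=5$ the step size never decreases.

The four test functions of Greenwood and Zhu are real-analytic. Theorem 2 applies to each of them whenever the initial value is below the minimum on the boundary of the box. On the sphere function it gives an expected hitting time of order $a^{-N/2}$, while the classical rule needs a time of order $\log(1/a)$ (Akimoto et al., 2018). This agrees with their observation that the modified rule does poorly on that function.

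## 5 Conclusion

We have removed the improvement threshold from the (1+1)-ES of Greenwood and Zhu. If the initial sublevel set stays away from the boundary and from flat points, the doubling alone gives convergence to the global minimum with probability one, at the rate of random search. For their interval of 50 trials, this guarantee extends to a whole Denjoy–Carleman class exactly when that class is quasianalytic. Our results do not decide what happens to runs that accumulate only on the boundary of the search space, and they do not cover the non-elitist version of the rule.
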